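# A Short Completeness Proof for Clausal Resolution in Six Logics of Confluence, and a Correction for the Other Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nalon, Marcos and Dixon proposed clausal resolution calculi for eight families of modal logics of confluence and stated that all of them are sound, complete and terminating. We give a short, self-contained proof for the families T, D, B, Ban, F and 5 and their fusions, by reading a model directly off a saturated set of clauses. For the two remaining families the completeness statement is false, as a model with four worlds shows. Further definition clauses, with the same inference rules, restore completeness for all eight families and their fusions. The corrected method decides satisfiability of formulae. It also decides satisfiability of arbitrary finite sets of clauses when no agent has the Geach axiom. With that axiom, the latter problem is undecidable.

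**Keywords:** normal modal logics, fusions, resolution, completeness

## 1 Introduction

A modal language describes a set of possible worlds from the inside. The formula $\Box_a\varphi$ says that $\varphi$ holds at every world which agent $a$ can access from the current one, and $\Diamond_a\varphi$ says that it holds at one of them. The basic logic $\mathsf K_{(n)}$ for $n$ agents assumes nothing about accessibility. The *logics of confluence* add axioms

$$\mathbf G^{p,q,r,s}_a:\qquad \Diamond_a^p\Box_a^q\varphi\Rightarrow\Box_a^r\Diamond_a^s\varphi ,$$

each of which requires certain diverging paths to meet again. Up to duality, exponents in $\{0,1\}$ give the eight nontrivial axioms of Table 1. We call the last two the *convergence axioms*. The last one, G1, is the Geach axiom.

| Name | Axiom | Condition on the relation $R$ |
|---|---|---|
| T | $\Box\varphi\Rightarrow\varphi$ | $wRw$ |
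| D | $\Box\varphi\Rightarrow\Diamond\varphi$ | every world has a successor |
| B | $\Diamond\Box\varphi\Rightarrow\varphi$ | if $wRv$, then $vRw$ |
| Ban | $\Diamond\varphi\Rightarrow\varphi$ | if $wRv$, then $w=v$ |
| F | $\Diamond\varphi\Rightarrow\Box\varphi$ | if $wRv$ and $wRv'$, then $v=v'$ |
| 5 | $\Diamond\varphi\Rightarrow\Box\Diamond\varphi$ | if $wRv$ and $wRv'$, then $vRv'$ |
| $\mathrm G^{0,1,1,1}$ | $\Box\varphi\Rightarrow\Box\Diamond\varphi$ | if $wRv$, then $w$ and $v$ have a common successor |
| G1 | $\Diamond\Box\varphi\Rightarrow\Box\Diamond\varphi$ | if $wRv$ and $wRv'$, then $v$ and $v'$ have a common successor |

**Table 1.** The eight axioms and their frame conditions.

Nalon, Marcos and Dixon [10] extend the resolution calculus $\mathsf{RES_K}$ of [9] with rules for each of these axioms. Their main result [10, Theorem 2] states that every set of clauses which is unsatisfiable in one of these logics can be refuted with the rules for that logic. The proof they outline builds a behaviour graph, deletes nodes and edges from it, and argues by induction that the deletions are matched by inferences.

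We saturate first, and take as worlds the valuations that satisfy the resulting literal clauses. No deletion process has to be simulated. Completeness for $\mathsf K_{(n)}$ takes two short lemmas (Section 3). Five of the axioms then need a few lines each, and axiom 5 needs one further construction (Section 4). This proves the published theorem, for the published calculus, for six families and their fusions. We assume no completeness result from [9] or [10].

The published statement cannot be proved for all eight families, because **it is false for both convergence axioms**. Section 5 gives a counterexample, and then proves a corrected theorem for all eight families, in which more definition clauses are added to the input. The proof for the first six families does not depend on that section.

## 2 The Logics and Their Models

Formulae are built from propositional symbols with the Boolean connectives and the operators $\Box_a$ and $\Diamond_a$, which are dual to each other. A *model* has a set of worlds, an initial world $w_0$, a relation $R_a$ for each agent, and a truth assignment at each world. Satisfaction is defined as usual. The constant **start** holds at $w_0$ only.

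Throughout, a *logic* $\Lambda$ assigns to each agent at most one axiom of Table 1. Different agents may have different axioms, so fusions are included. In a *$\Lambda$-frame* or *$\Lambda$-model*, each $R_a$ satisfies the condition assigned to $a$.

A *literal* is a symbol or its negation, and $\neg l$ is the complement of $l$. A set of literals is *consistent* if it has no complementary pair. A *valuation* of a set of symbols is a maximal consistent set of literals over those symbols. A frame whose points are labelled by valuations is regarded as a model, with unmentioned symbols false.

The usual copying argument for fusions [13, 6] lets us treat one agent at a time.

**Definition 1.** Let $V$ be a nonempty set of valuations. An *$a$-structure over $V$* is a frame with a single relation, satisfying the condition assigned to $a$, together with a labelling of its points onto $V$.

**Lemma 1.** *Suppose an $a$-structure over $V$ is given for each agent $a$. Then there is a $\Lambda$-frame, labelled onto $V$, whose reduct to each $R_a$ is a disjoint union of copies of the given $a$-structure.*

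*Proof.* Let $\kappa$ be an infinite cardinal at least as large as each structure. Replace each structure by $\kappa$ disjoint copies of itself. This preserves the conditions of Table 1. Every label now occurs exactly $\kappa$ times in every structure, so label-preserving bijections carry all the relations to the same set $V\times\kappa$. ∎

## 3 Saturation for $\mathsf K_{(n)}$

### 3.1 Clauses and Inference Rules

We use the normal form of [9, 10]. There are four kinds of clauses, called *initial*, *literal*, *positive* and *negative*:

$$\mathbf{start}\Rightarrow D,\qquad \mathbf{true}\Rightarrow D,\qquad k\Rightarrow\Box_a l,\qquad k\Rightarrow\Diamond_a l .$$

Here $k,l$ are literals and $D$ is a disjunction of literals, treated as a finite set. The last two kinds are the *$a$-clauses*. A *contradiction* is an initial or literal clause with $D$ empty.

A model satisfies a clause if the clause holds at all worlds reachable from $w_0$. Discarding the other worlds preserves the conditions of Table 1, so we may as well require clauses to hold everywhere. We assume that every agent occurs in the input. An agent that does not can be given the identity relation, which meets all eight conditions.

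Renaming subformulae turns a formula $\varphi$ into a finite set of clauses $\tau(\varphi)$ [9]. Every model of $\tau(\varphi)$ satisfies $\varphi$ at $w_0$. Conversely, a model satisfying $\varphi$ at $w_0$ becomes a model of $\tau(\varphi)$ when each new symbol is interpreted as the subformula it names.

The rules IRES1, IRES2 and LRES of $\mathsf{RES_K}$ resolve two initial or literal clauses with right-hand sides $D\vee l$ and $D'\vee\neg l$. The conclusion has right-hand side $D\vee D'$. It is a literal clause if both premises are, and an initial clause otherwise.

The four modal rules have the common shape

$$\frac{k\Rightarrow\Diamond_a l\qquad k_1\Rightarrow\Box_a l_1\quad\cdots\quad k_m\Rightarrow\Box_a l_m}{\mathbf{true}\Rightarrow\neg k\vee\neg k_1\vee\dots\vee\neg k_m}$$

and the following requirements:

- MRES: $m=1$ and $l_1=\neg l$.
- NEC2: $m=2$ and $l_2=\neg l_1$.
- NEC1: $m\ge0$, with the further premise $\mathbf{true}\Rightarrow\neg l\vee\neg l_1\vee\dots\vee\neg l_m$.
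- NEC3: $m\ge1$, with the further premise $\mathbf{true}\Rightarrow\neg l_1\vee\dots\vee\neg l_m$.

### 3.2 A Model for a Saturated Set

A set $X$ of literals *falsifies* a disjunction if it contains the complement of every disjunct. The next lemma is the textbook argument for propositional resolution.

**Lemma 2.** *Let $\mathcal C$ be a set of disjunctions over countably many symbols, closed under resolution. A consistent set $X$ that falsifies no member of $\mathcal C$ extends to a valuation satisfying $\mathcal C$.*

*Proof.* Let $x$ be a symbol that $X$ does not decide. Suppose that both $X\cup\{x\}$ and $X\cup\{\neg x\}$ falsify members of $\mathcal C$. These members have the forms $D\vee\neg x$ and $D'\vee x$, where $X$ falsifies the resolvent $D\vee D'$. This is impossible. So we can decide the symbols one after another without falsifying a member of $\mathcal C$. As disjunctions are finite, the resulting valuation falsifies none. ∎

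Let $\mathcal S$ be a countable set of clauses that is closed under $\mathsf{RES_K}$ and contains no contradiction. Let $W$ be the set of valuations of the symbols of $\mathcal S$ that satisfy all its literal clauses. For $w,v\in W$, put

$$\mathrm{Box}_a(w)=\{\,l : (k\Rightarrow\Box_a l)\in\mathcal S\text{ for some }k\in w\,\},\qquad w\to_a v\iff \mathrm{Box}_a(w)\subseteq v .$$

Apply Lemma 2, with $X=\emptyset$, to the right-hand sides of all initial and literal clauses. It gives a world $w_0\in W$ satisfying them all. Let $\mathcal N$ be the model with worlds $W$, initial world $w_0$ and relations $\to_a$.

**Lemma 3.** *$\mathcal N$ satisfies $\mathcal S$.*

*Proof.* Initial, literal and positive clauses hold by construction. Let $k\Rightarrow\Diamond_a l$ be in $\mathcal S$, let $k\in w\in W$, and put $X=\mathrm{Box}_a(w)\cup\{l\}$. We need a world containing $X$. If there is none, then by Lemma 2 one of the following holds.

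- $X$ has a complementary pair. Then MRES applies if $l$ belongs to the pair, and NEC2 applies otherwise.
- $X$ falsifies the right-hand side $D$ of a literal clause, and $D$ is nonempty. Then NEC1 applies if $\neg l\in D$, and NEC3 applies otherwise.

In each case the modal premises are $k\Rightarrow\Diamond_a l$ and positive clauses whose left-hand sides are in $w$. The conclusion is therefore a literal clause of $\mathcal S$ that is false at $w$, contrary to $w\in W$. ∎

## 4 Clausal Resolution for Six Logics of Confluence

Given a finite set of clauses $\mathcal T$, the method of [10] first adds the *definition clauses*

$$pos_{a,l}\Rightarrow\Diamond_a l,\qquad \neg pos_{a,l}\Rightarrow\Box_a\neg l$$

for every agent $a$ and every literal $l$ over the symbols of $\mathcal T$. The symbols $pos_{a,l}$ are reserved for this purpose. We write $\mathrm{def}(\mathcal T)$ for the enlarged set. The method then applies $\mathsf{RES_K}$ together with the rules that Table 2 lists for each agent's axiom.

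| Axiom | Rule | Premise | Conclusion |
|---|---|---|---|
| T | $\mathrm{RES}_a^{0,1,0,0}$ | $k\Rightarrow\Box_a l$ | $\mathbf{true}\Rightarrow\neg k\vee l$ |
| D | $\mathrm{RES}_a^{0,1,0,1}$ | $k\Rightarrow\Box_a l$ | $k\Rightarrow\Diamond_a l$ |
| B | $\mathrm{RES}_a^{1,1,0,0}$ | $k\Rightarrow\Box_a l$ | $\neg l\Rightarrow\Box_a\neg k$ |
| Ban | $\mathrm{RES}_a^{1,0,0,0}$ | $k\Rightarrow\Diamond_a l$ | $\mathbf{true}\Rightarrow\neg k\vee l$ |
| F | $\mathrm{RES}_a^{1,0,1,0}$ | $k\Rightarrow\Diamond_a l$ | $k\Rightarrow\Box_a l$ |
| 5 | $\mathrm{RES}_a^{1,0,1,1}$ | $k\Rightarrow\Diamond_a l$ | $k\Rightarrow\Box_a pos_{a,l}$ |
| $\mathrm G^{0,1,1,1}$ | $\mathrm{RES}_a^{0,1,1,1}$ | $k\Rightarrow\Box_a l$ | $k\Rightarrow\Box_a pos_{a,l}$ |
| $\mathrm G^{0,1,1,1}$ | $\mathrm{RES}_a^{1,1,0,1}$ | $k\Rightarrow\Box_a l$ | $pos_{a,k}\Rightarrow\Diamond_a l$ |
| G1 | $\mathrm{RES}_a^{1,1,1,1}$ | $k\Rightarrow\Box_a l$ | $pos_{a,k}\Rightarrow\Box_a pos_{a,l}$ |

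**Table 2.** Rules from [10, Table 3].

The table contains all the rules of [10] for the convergence axioms. It omits a second rule for each of T, B, Ban and 5. Completeness without these rules implies completeness with them.

A rule is applied only if all symbols in its conclusion are already present. The *saturation* of a set is its closure under the rules for $\Lambda$. The set is *refutable* if its saturation contains a contradiction.

**Theorem 1 (Soundness).** *For every logic $\Lambda$, if $\mathcal T$ has a $\Lambda$-model, then $\mathrm{def}(\mathcal T)$ is not refutable.*

*Proof.* Interpret $pos_{a,l}$ as $\Diamond_a l$, so that the definition clauses hold. We check that every rule preserves truth in this model. This is clear for propositional resolution. A world falsifying the conclusion of a modal rule of $\mathsf{RES_K}$ would have a successor satisfying $l,l_1,\dots,l_m$, which the requirement of the rule excludes.

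If $k\Rightarrow\Box_a l$ holds everywhere, so does $\Diamond_a^pk\Rightarrow\Diamond_a^p\Box_a l$. The axiom $\mathbf G_a^{p,1,r,s}$ then gives $\Diamond_a^pk\Rightarrow\Box_a^r\Diamond_a^s l$. Similarly, $k\Rightarrow\Diamond_a l$ and $\mathbf G_a^{1,0,r,s}$ give $k\Rightarrow\Box_a^r\Diamond_a^s l$. These are the conclusions in Table 2. For B, note that $\Diamond_a k\Rightarrow l$ holds everywhere exactly when $\neg l\Rightarrow\Box_a\neg k$ does. ∎

For completeness, it remains to meet the frame conditions. The final model has to satisfy only $\mathcal T$, and not the whole saturated set. This leaves us free to change the relations of $\mathcal N$.

**Lemma 4.** *Let $\mathcal T$ be finite, and let $\mathcal S\supseteq\mathrm{def}(\mathcal T)$ be countable, saturated and free of contradictions. Write $\bar w$ for the restriction of $w\in W$ to the symbols of $\mathcal T$, and put $V=\{\bar w:w\in W\}$. If $a$ does not have a convergence axiom, then some $a$-structure over $V$ satisfies the $a$-clauses of $\mathcal T$ everywhere.*

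*Proof.* We omit the index $a$. In a labelled frame, call the union of the labels of a point's successors its *view*. For a literal $l$ over the symbols of $\mathcal T$, the formula $\Diamond l$ holds when $l$ is in the view, and $\Box l$ holds when $\neg l$ is not. So the truth of an $a$-clause of $\mathcal T$ at a point depends only on the point's label and view.

By Lemma 3, the frame $(W,\to)$, labelled by $w\mapsto\bar w$, satisfies these clauses. As $\mathcal N$ satisfies the definition clauses, the view of $w$ is

$$\mathrm{Pos}(w)=\bigcup_{w\to v}\bar v=\{\,l\text{ over the symbols of }\mathcal T: pos_l\in w\,\}.$$

If $a$ has no axiom, we use this frame unchanged. We do the same in the first three cases below.

**T.** If $k\Rightarrow\Box l$ is in $\mathcal S$ and $k\in w$, then the clause $\mathbf{true}\Rightarrow\neg k\vee l$ gives $l\in w$. Hence $w\to w$.

**D.** If $\mathrm{Box}(w)$ is empty, then $w\to w$. Otherwise the rule gives a clause $k\Rightarrow\Diamond l$ with $k\in w$, and $w$ has a successor by Lemma 3.

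**B.** Let $w\to v$, and let $k\Rightarrow\Box l$ be in $\mathcal S$ with $k\in v$. The clause $\neg l\Rightarrow\Box\neg k$ rules out $\neg l\in w$. Hence $v\to w$.

**Ban.** The rule gives $\mathbf{true}\Rightarrow\neg pos_l\vee l$. So $w\to v$ implies $\bar v\subseteq\mathrm{Pos}(w)\subseteq\bar w$, and thus $\bar v=\bar w$. Replace every edge $w\to v$ by a loop at $w$. No view changes.

**F.** The rule gives $pos_l\Rightarrow\Box l$. So $w\to v$ and $w\to v'$ imply $\bar v\subseteq\mathrm{Pos}(w)\subseteq\bar v'$, and thus $\bar v=\bar v'$. Keep one outgoing edge at each world that has any. No view changes.

**5.** The rule gives $pos_l\Rightarrow\Box pos_l$, so $\mathrm{Pos}$ can only grow along edges. Fix $w\in W$. Among the worlds reachable from $w$ in zero or more steps, choose $u$ for which the finite set $M=\mathrm{Pos}(u)$ is as large as possible. Then $\mathrm{Pos}(w)\subseteq M$, and every successor of $u$ has view $M$.

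Let $C=\{\alpha\in V:\alpha\subseteq M\}$. Label each $\alpha\in C$ by itself, and let it see all of $C$. Add a new root, labelled $\bar w$, which sees the points $\bar v$ with $w\to v$. These points lie in $C$, so the frame is Euclidean.

The root has the label and view of $w$, so it satisfies the $a$-clauses of $\mathcal T$. A point $\alpha\in C$ has view $\bigcup C$. This equals $M$, because $C$ contains the labels of all successors of $u$. Suppose that $\alpha$ contains the left-hand side $k$ of an $a$-clause of $\mathcal T$. Then $k\in M$, so some successor $v$ of $u$ contains $k$ and satisfies the right-hand side. Since $v$ and $\alpha$ have the same view, $\alpha$ satisfies it too.

The disjoint union of these frames, over all $w\in W$, uses every label in $V$ and is the required structure. ∎

**Theorem 2 (Completeness).** *Let $\Lambda$ use only axioms among T, D, B, Ban, F and 5. If a finite set of clauses $\mathcal T$ has no $\Lambda$-model, then $\mathrm{def}(\mathcal T)$ is refutable.*

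*Proof.* Suppose that the saturation of $\mathrm{def}(\mathcal T)$ contains no contradiction. Combine the structures of Lemma 4 by Lemma 1, and take a point labelled $\bar w_0$ as the initial world. The labels ensure that the initial and literal clauses of $\mathcal T$ hold. The modal clauses hold by Lemma 4. So $\mathcal T$ has a $\Lambda$-model. ∎

**Theorem 3 (Termination).** *For every logic $\Lambda$, the saturation of a finite set of clauses is reached in finitely many steps.*

*Proof.* No inference introduces a symbol, and there are finitely many clauses over finitely many symbols. ∎

**Remark.** The proof also covers any combination of T, D, B and 5 for a single agent, and hence S5. The first three cases concern the same frame, and the construction for 5 preserves seriality. Suppose that 5 is combined with T or B. Then a world $w$ with a successor satisfies $\bar w\subseteq\mathrm{Pos}(w)$. For B, this is because $w\to v\to w$ gives $\bar w\subseteq\mathrm{Pos}(v)\subseteq\mathrm{Pos}(w)$. So $\bar w\in C$, and the root can be dropped. A world without successors gives an isolated root, and no such world exists under T or D.

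## 5 Clausal Resolution for the Two Convergence Axioms

### 5.1 A Counterexample

A common successor of two worlds has to meet all their demands at once. The rules for the convergence axioms pass on those demands one literal at a time, and this is not enough. Take one agent, and put

$$A=\Box x\wedge\Box y,\qquad B=\Box z\wedge\Box(\neg x\vee\neg y\vee\neg z),\qquad \theta=A\wedge\Diamond A\wedge\Diamond B .$$

The set $\tau(\theta)$ consists of the clauses

$$\begin{array}{llll}
\mathbf{start}\Rightarrow t_0, & t_0\Rightarrow\Box x, & t_0\Rightarrow\Box y, &\\
t_0\Rightarrow\Diamond t_1, & t_1\Rightarrow\Box x, & t_1\Rightarrow\Box y, &\\
t_0\Rightarrow\Diamond t_2, & t_2\Rightarrow\Box z, & t_2\Rightarrow\Box t_3, & \mathbf{true}\Rightarrow\neg t_3\vee\neg x\vee\neg y\vee\neg z .
\end{array}$$

**Theorem 4.** *The set $\tau(\theta)$ is unsatisfiable under each convergence axiom. However, no contradiction can be derived from $\mathrm{def}(\tau(\theta))$ by $\mathsf{RES_K}$ together with $\mathrm{RES}^{0,1,1,1}$, $\mathrm{RES}^{1,1,0,1}$ and $\mathrm{RES}^{1,1,1,1}$. This remains so if definition symbols, with their definition clauses, may be nested to any depth.*

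*Proof.* A world satisfying $A$ and a world satisfying $B$ cannot have a common successor. If $\theta$ holds at $w_0$, then $\mathrm G^{0,1,1,1}$ requires one for $w_0$ and its $B$-successor. Likewise, G1 requires one for its $A$-successor and its $B$-successor. So $\tau(\theta)$ is unsatisfiable in both logics.

Now consider the following model, with initial world 1.

| World | Successors | True symbols |
|---|---|---|
| 1 | 1, 2 | $x,\ y,\ t_3,\ t_0,\ t_1$ |
| 2 | 3, 4 | $x,\ y,\ z,\ t_2$ |
| 3 | 1, 2 | $y,\ z,\ t_3$ |
| 4 | 3, 4 | $x,\ z,\ t_3$ |

It satisfies $\tau(\theta)$. Interpret $pos_l$ as $\Diamond l$, recursively for nested symbols, so that all definition clauses hold.

No literal has truth set $\{1,2\}$ or $\{3,4\}$. Indeed, each original literal holds at an odd number of worlds, and each definition literal has the same value at worlds 1 and 3. So a literal that holds throughout one of these two sets also holds somewhere in the other. In other words:

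$$\text{if }\Box l\text{ holds at some world, then }\Diamond l\text{ holds at every world.}$$

Suppose that $k\Rightarrow\Box l$ holds everywhere. If $k$ holds nowhere, then neither does $pos_k$. If $k$ holds somewhere, then $\Diamond l$ and $\Box pos_l$ hold everywhere. In both cases the three conclusions

$$k\Rightarrow\Box pos_l,\qquad pos_k\Rightarrow\Diamond l,\qquad pos_k\Rightarrow\Box pos_l$$

hold everywhere. The rules of $\mathsf{RES_K}$ preserve truth in any model. So every derivable clause holds in this model, and no contradiction is derivable. ∎

### 5.2 A Corrected Method

The calculus lacks names for Boolean combinations such as $x\wedge y$. We supply them in rounds, and leave the inference rules unchanged.

Put $\mathcal T_0=\mathcal T$, and let $P_j$ be the set of symbols of $\mathcal T_j$. For each set $U$ of valuations of $P_j$, take a new symbol $c_U$. For each valuation $\alpha$ of $P_j$, add to $\mathcal T_j$ the clause

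$$\mathbf{true}\Rightarrow c_U\vee\bigvee_{l\in\alpha}\neg l\quad\text{if }\alpha\in U,\qquad\qquad \mathbf{true}\Rightarrow\neg c_U\vee\bigvee_{l\in\alpha}\neg l\quad\text{if }\alpha\notin U .$$

Let $\mathcal T_{j+1}$ be the result of applying $\mathrm{def}$ to the enlarged set. Each $\mathcal T_j$ is finite. Write $w|_j$ for the restriction of a valuation $w$ to $P_j$. The new literal clauses say that $c_U\in w$ exactly when $w|_j\in U$.

In the next lemma, $\mathcal S$ is countable, saturated and free of contradictions, and $\mathcal N$ is its model from Section 3.2.

**Lemma 5.**

1. *Let $a$ have $\mathrm G^{0,1,1,1}$, and let $\mathcal T_{j+1}\subseteq\mathcal S$. If $w\to_a v$, then $w$ and $v$ have $a$-successors that agree on $P_j$.*
2. *Let $a$ have G1, and let $\mathcal T_{j+2}\subseteq\mathcal S$. If $w\to_a v$, $w'\to_a v'$ and $w|_{j+2}=w'|_{j+2}$, then $v$ and $v'$ have $a$-successors that agree on $P_j$.*

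*Proof.* We omit the index $a$. For a set $U$ of valuations of $P_j$, let $b_U$ be the literal $\neg pos_{\neg c_U}$. It is equivalent in $\mathcal N$ to $\Box c_U$, and $b_U\Rightarrow\Box c_U$ is a definition clause of $\mathcal T_{j+1}$.

(1) Take $U=\{u|_j:w\to u\}$, so that $b_U\in w$. The rule gives $b_U\Rightarrow\Box pos_{c_U}$. Hence $v$ has a successor containing $c_U$, as required.

(2) Take $U=\{u|_j:v\to u\}$, so that $b_U\in v$. The symbol $pos_{b_U}\in P_{j+2}$ belongs to $w$, and therefore to $w'$. The rule gives $pos_{b_U}\Rightarrow\Box pos_{c_U}$. Hence $v'$ has a successor containing $c_U$. ∎

**Theorem 5.** *Let $\Lambda$ be any logic as in Section 2, and let $\mathcal T$ be a finite set of clauses. If $\mathcal T$ has a $\Lambda$-model, then no $\mathcal T_j$ is refutable. If $\mathcal T$ has no $\Lambda$-model, then:*

- *(a) $\mathcal T_1$ is refutable, provided that no agent has G1;*
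- *(b) in all cases, some $\mathcal T_j$ is refutable;*
- *(c) $\mathcal T_{d+1}$ is refutable, provided that $\mathcal T=\tau(\varphi)$ for a formula $\varphi$ of modal depth $d$.*

*Proof.* For soundness, interpret each $c_U$ by its definition and argue as in Theorem 1.

For (a), (b) and (c), let $\mathcal S$ be the saturation of $\mathcal T_1$, of $\bigcup_j\mathcal T_j$ and of $\mathcal T_{d+1}$, respectively. Suppose that the conclusion fails. Then $\mathcal S$ contains no contradiction; in (b), this is because a derivation uses finitely many clauses and symbols. We build a $\Lambda$-model of $\mathcal T$. Put $V_j=\{w|_j:w\in W\}$. All three parts use the following fact.

> $(*)$ If $\mathcal T_{j+1}\subseteq\mathcal S$ and $a$ does not have G1, then some $a$-structure over $V_j$ satisfies the $a$-clauses of $\mathcal T_j$.

By Lemma 4, only $\mathrm G^{0,1,1,1}$ needs attention. Take the points $V_j$, each labelled by itself, with an edge from $w|_j$ to $v|_j$ whenever $w\to_a v$. Every edge comes from an edge of $\mathcal N$, so the positive $a$-clauses of $\mathcal T_j$ hold. Every $a$-edge of $\mathcal N$ gives an edge, so the negative ones hold. Lemma 5(1) gives the frame condition.

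*(a)* Use $(*)$ with $j=0$, and conclude as in Theorem 2.

*(b)* We show that $\to_a$ itself meets the frame condition when $a$ has G1. Let $w\to_a v$ and $w\to_a v'$, and put $X=\mathrm{Box}_a(v)\cup\mathrm{Box}_a(v')$. Any finite subset of $X$ uses only symbols from some $P_j$, so by Lemma 5(2) it is contained in a world. Hence $X$ is consistent and falsifies no literal clause. Lemma 2 extends $X$ to a common successor of $v$ and $v'$.

For these agents use $(W,\to_a)$, labelled by $w\mapsto w|_0$. For the others use $(*)$ with $j=0$. Conclude as in Theorem 2.

*(c)* Let $V$ be the union of the pairwise disjoint sets $V_0,\dots,V_d$. If $a$ does not have G1, take the disjoint union of the structures that $(*)$ gives for $j=0,\dots,d$.

If $a$ has G1, take the points $V$, each labelled by itself. Draw an edge from $w|_j$ to $v|_{j-1}$ whenever $w\to_a v$ and $1\le j\le d$. Also let every point of $V_0$ see all of $V_0$. Any two successors of a point of $V_j$ have a common successor. For $j\le1$, this is because they lie in $V_0$. For $j\ge2$, it follows from Lemma 5(2).

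Combine these structures by Lemma 1. We claim that, for $j\le d$, every point labelled $w|_j$ agrees with the world $w$ of $\mathcal N$ on every formula $\psi$ of depth at most $j$ over the symbols of $\varphi$.

The proof is by induction on $\psi$, and only the case $\psi=\Diamond_a\chi$, with $j\ge1$, needs an argument. Every label is used, so by the induction hypothesis the truth of $\chi$ at a world $v$ of $\mathcal N$ depends only on $v|_{j-1}$. Hence $\chi$ is equivalent in $\mathcal N$ to some $c_U\in P_j$, and $\psi$ is equivalent to $pos_{a,c_U}\in P_j$. Consider a point labelled $w|_j$.

- If $a$ does not have G1, the point's $a$-successors have labels in $V_j$. By the induction hypothesis, $\chi$ and $c_U$ agree at them. The definition clauses of $pos_{a,c_U}$ belong to $\mathcal T_j$, so they hold at the point. Thus $\psi$ holds there exactly when $pos_{a,c_U}\in w$.
- If $a$ has G1, the induction hypothesis shows that $\psi$ holds at the point exactly when it holds in $\mathcal N$ at some $w'$ with $w'|_j=w|_j$. This again means that $pos_{a,c_U}\in w$.

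This proves the claim. By Lemma 3, $\mathcal N$ satisfies $\tau(\varphi)$, so $\varphi$ holds at $w_0$. It therefore holds at a point labelled $w_0|_d$. So $\varphi$, and hence $\tau(\varphi)$, has a $\Lambda$-model. ∎

By Theorem 3, part (c) gives a decision procedure for formulae in all eight families and their fusions. Part (a) gives one for arbitrary finite sets of clauses when G1 is absent. No choice of calculus can remove this last restriction.

**Theorem 6.** *For one agent with the axiom G1, satisfiability of finite sets of clauses is undecidable.*

*Proof.* It is undecidable whether a finite set of Wang tiles can tile the plane [1], or equivalently, by compactness, $\mathbb N\times\mathbb N$. Given such a set, take symbols $x_{t,i}$, where $t$ is a tile and $i\in\mathbb Z/3$ is a *phase*. With auxiliary symbols for disjunctions, clauses can express the following.

- Every world satisfies exactly one $x_{t,i}$.
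- A world of phase $i$ has a successor of phase $i$ and a successor of phase $i+1$.
- Every successor of a world satisfying $x_{t,i}$ has either phase $i$ and a tile that fits above $t$, or phase $i+1$ and a tile that fits to the right of $t$.

A tiling gives a model in which $(m,h)$ has phase $m\bmod 3$ and sees $(m+1,h)$ and $(m,h+1)$. This frame meets the condition for G1.

Conversely, take a G1-model of the clauses and put $g(0,0)=w_0$. Let $g(m+1,0)$ be a successor of $g(m,0)$ of the next phase. Let $g(0,h+1)$ be a successor of $g(0,h)$ of the same phase. Suppose inductively that $g(m,h)$ has phase $i$, and that $g(m+1,h)$ and $g(m,h+1)$ are successors of it with phases $i+1$ and $i$. Let $g(m+1,h+1)$ be a common successor of these two. Its phase lies in $\{i+1,i+2\}\cap\{i,i+1\}$, so it is $i+1$. The tiles at the worlds $g(m,h)$ therefore form a tiling. ∎

## 6 Closing Remarks

For six of the eight families, and for their fusions, the completeness theorem of [10] holds as stated and follows from Lemmas 1–4. Only Lemma 3 inspects the modal rules of $\mathsf{RES_K}$, and each axiom uses one further rule. For the other two families the theorem fails, and Theorem 5 replaces it. Our comparison is with the behaviour-graph argument as it is described in [10]. We have not consulted the report cited there for the details, and Theorem 4 does not depend on them. We know of no other proof for these calculi, and of no earlier notice of their incompleteness.

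The closest work in method is that of Pattinson, Olivetti and Nalon [12] and of Pattinson and Nalon [11]. They prove resolution calculi complete by canonical model constructions, for non-normal logics and for logics whose axioms have no nested modalities. Their calculi differ from the one studied here, and B, 5 and the convergence axioms all have nested modalities. Hustadt, Papacchini, Nalon and Dixon [4] construct models from saturated sets of modal clauses for a layered calculus. The idea of reading a model off a saturated set is thus not ours, and Lemma 3 is a version of it for $\mathsf{RES_K}$.

Several other ingredients are classical. Lemma 1 comes from the theory of fusions [13, 6]. A root in front of a cluster is the familiar shape of a generated Euclidean frame [8]. The structure used for $(*)$ is a smallest filtration, and Theorem 5(b) adapts the usual canonicity argument [2]. The layers in Theorem 5(c) are in the spirit of Fine's normal forms [3]. Theorem 6 uses a grid encoding of the kind known from global consequence in $\mathsf K\times\mathsf K$ [7], and we claim no novelty for it. See also [5] on convergent frames with a transitive closure modality. What we add is the treatment of the frame conditions in Lemma 4, notably the choice of a largest view, together with the counterexample and the correction.

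The correction is not meant for implementation in its present form, since each round adds doubly exponentially many symbols. A practical version would have to introduce names only as the proof search needs them.
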